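# A short proof of a sufficient condition for solving the discrete-time minimum-time control problem by convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum-time control problem asks for admissible inputs that bring a system to rest in the fewest steps. For linear discrete-time systems with bounded inputs, Bako, Chen and Lecoeuche showed that it can be solved by minimizing a weighted sum of the norms of the states. Their theorem assumes that the horizon is at least the minimum time, and that the weights grow fast enough relative to the smallest nonzero state along the minimizing trajectories. This paper proves that theorem, with the same constant, by one two-sided estimate of the optimal cost. No auxiliary lemma is needed. We also show that the constant cannot be lowered. Finally, weights that guarantee time optimality can be fixed in advance when the input set is a polytope, but need not exist when it is a Euclidean ball.

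## 1 Introduction

Steering a system to a target as fast as possible is one of the oldest questions of optimal control. In continuous time it is usually treated with the maximum principle [1]. In discrete time, the early works [4, 7] construct minimum-time feedback laws, and [5] gives a closed form for the double integrator. Bako, Chen and Lecoeuche [2] proposed to solve a single convex program instead, whose cost is a sum of state norms with increasing weights. Their main result, Theorem 1 of [2], is a growth condition on the weights under which this program returns a time-optimal control. Related schemes with exponentially weighted $\ell_1$-norms were studied later in [10, 8]. The analysis in [8] uses Lagrange multipliers and exact penalization under a bounded sensitivity assumption, so it concerns a different statement. The simplest earlier proof of the theorem that we know of is the original one.

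That proof has two stages. A lemma first shows, by modifying a minimizing control, that a minimizing trajectory never leaves the origin once it gets there. The minimizing trajectory is then compared with a time-optimal one, and the lemma moves any failure of time optimality back to the minimum time, where a contradiction is reached.

**Contributions.** We give a direct proof in one stage. At any instant, the cost accumulated so far lies in an explicit interval that does not depend on the control. From the minimum time on, a minimizer cannot pay more for its current state than the length of this interval. This bounds every such state directly, so the lemma, the modified control and the argument by contradiction all disappear.

The comparison with a time-optimal control and the norm bound on the forced response come from [2]. Choosing a weight larger than the range of all lower-priority terms is a classical device of lexicographic optimization, see e.g. [9]. Our contribution is to apply it at each instant, which makes these two ingredients sufficient. The original proof is not long, but the step removed is a real one: our argument still works under constraints for which the lemma is false.

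We also examine the hypothesis of the theorem, which refers to the solutions of the program being designed. For a horizon at least equal to the minimum time, this circularity can be removed when the input set is a polytope. An example shows that it cannot always be removed for a ball. These complements play no part in the main proof.

**Outline.** Section 2 fixes the setting. Section 3 contains the proof and discusses the choice of the weights. Section 4 gives two examples, and Section 5 concludes.

## 2 The minimum-time control problem

Let $A\in\mathbb{R}^{n\times n}$ and $B\in\mathbb{R}^{n\times n_u}$. We study the system

$$x(t+1)=Ax(t)+Bu(t),\qquad x(0)=x_0\neq 0. \tag{1}$$

The inputs belong to a convex set $\mathcal U\subset\mathbb{R}^{n_u}$ that contains $0$ and whose elements have Euclidean norm at most $r>0$.

**Problem 1.** *Find inputs $u(0),\dots,u(T^*-1)\in\mathcal U$ that give $x(T^*)=0$, where $T^*$ is the least integer for which such inputs exist.*

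Throughout, $T^*$ is finite and $T\ge T^*$ is a fixed horizon. The trajectory generated by a sequence $u\in\mathcal U^T$ is

$$x_u(t)=A^tx_0+\Delta_t\bar u_t, \tag{2}$$

where

$$\Delta_t=\begin{bmatrix}A^{t-1}B&\cdots&AB&B\end{bmatrix},\qquad \bar u_t=\begin{bmatrix}u(0)^\top&\cdots&u(t-1)^\top\end{bmatrix}^\top .$$

We call $u\in\mathcal U^T$ *time-optimal* if $x_u(t)=0$ for $T^*\le t\le T$. The first $T^*$ inputs of such a sequence solve Problem 1. Conversely, any solution of Problem 1, completed with zero inputs, is time-optimal. We write $u^*$ for one sequence obtained in this way.

## 3 The sum-of-norms solution

### 3.1 Exactness of the relaxation

Given weights $w(1),\dots,w(T)$, the relaxation proposed in [2] is

$$\min_{u\in\mathcal U^T}\ J(u)=\sum_{t=1}^T w(t)\,\|x_u(t)\|_2 . \tag{3}$$

It has a solution whenever $\mathcal U$ is closed. As in [2], the main result concerns an arbitrary solution. To state it, define

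$$\eta_T(x_0)=\inf\big\{\|x_u(t)\|_2:\ u\text{ solves (3)},\ 1\le t\le T,\ x_u(t)\neq0\big\} \tag{4}$$

and

$$R(t)=r\sum_{k=1}^{t-1}\sqrt k\,\|\Delta_k\|_2\,w(k).$$

**Theorem 1.** *Assume that $T^*\le T$ and that $\mathcal U$ is bounded by $r$. Let $\eta>0$ and let the weights satisfy*

$$w(1)=1,\qquad w(t)>\frac{2R(t)}{\eta}\quad\text{for }2\le t\le T. \tag{5}$$

*Then every solution $u^o$ of (3) satisfies $\|x_{u^o}(t)\|_2<\eta$ for $T^*\le t\le T$. If moreover $\eta\le\eta_T(x_0)$, then $u^o$ is time-optimal.*

The case $\eta=\eta_T(x_0)$ is Theorem 1 of [2], and (5) is then exactly condition (10) of that paper. Since $R(1)=0$, the inequality in (5) also holds at $t=1$, and all the weights are positive.

*Proof.* Fix $t$ with $T^*\le t\le T$, and let $H(u)=\sum_{k=1}^{t-1}w(k)\|x_u(k)\|_2$ be the cost accumulated before time $t$. By (2), the triangle inequality and $\|\bar u_k\|_2\le r\sqrt k$,

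$$|H(u)-H(0)|\le R(t)\qquad\text{for all }u\in\mathcal U^T .$$

The control $u^*$ incurs no cost from time $t$ on, so

$$H(0)-R(t)+w(t)\|x_{u^o}(t)\|_2\ \le\ J(u^o)\ \le\ J(u^*)=H(u^*)\ \le\ H(0)+R(t).$$

Hence $\|x_{u^o}(t)\|_2\le 2R(t)/w(t)<\eta$. If $\eta\le\eta_T(x_0)$, then (4) gives $x_{u^o}(t)=0$. □

This completes the proof of the main theorem. For completeness we also include the second sufficient condition of [2]. Its proof is the one given there in condensed form, and is the usual null space argument of compressed sensing [3]. We claim no novelty for it.

**Theorem 2.** *Let the weights be positive and put $\rho_s(v)=\sum_{t=1}^s w(t)\|\Delta_t\bar v_t\|_2$. Assume that, for some $T_1$ with $T^*-1\le T_1\le T$,*

$$\sup\left\{\frac{\rho_{T_1}(v)}{\rho_T(v)}:\ v\in(\mathcal U-\mathcal U)^T,\ \rho_T(v)\ne0\right\}<\frac12 .$$

*Then every solution of (3) is time-optimal. If also $\operatorname{rank}(B)=n_u$, then Problem 1 has only one solution.*

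*Proof.* Let $u\in\mathcal U^T$ and $v=u-u^*$, so that $x_u(t)=x_{u^*}(t)+\Delta_t\bar v_t$. The triangle inequality for $t\le T_1$, and $x_{u^*}(t)=0$ for $t>T_1$, give

$$J(u)-J(u^*)\ge\rho_T(v)-2\rho_{T_1}(v).$$

The right side is positive unless $\rho_T(v)=0$, that is, unless $x_u=x_{u^*}$. So $x_{u^*}$ is the unique minimizing trajectory. Since $u^*$ may come from any solution of Problem 1, all these solutions share one trajectory. If $B$ is injective, (1) then determines the inputs. □

**Remark 1.** *The proof of Theorem 1 never modifies or combines controls. It therefore remains valid when $\mathcal U^T$ is replaced by an arbitrary subset, provided that $T^*\le T$ denotes the least time from which some admissible trajectory stays at zero up to time $T$. The number $H(0)$ is only a reference value, so the zero input need not be admissible.*

**Remark 2.** *In that generality, the lemma used in [2] fails. Take $x(t+1)=x(t)+u(t)$, $x_0=-2$ and $T\ge4$, with $|u(t)|\le3$, $|u(t)-u(t-1)|\le1$ and $u(-1)=3$. Every admissible trajectory has $x(2)\ge1$ and $x(3)\ge1$. The inputs $2,1,0,-1,0,\dots$ give the states $0,1,1,0,0,\dots$ from time $1$ on, and so minimize all the terms of $J$ at once. Thus the minimizing trajectory reaches the origin and leaves it again. Theorem 1 still applies, with $T^*=4$ and $\eta_T(x_0)=1$.*

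### 3.2 Choice of the weights

The number $\eta_T(x_0)$ depends on the weights, so (5) with $\eta=\eta_T(x_0)$ is an implicit condition. It is suggested in [2] that one use a small enough number $\eta$ in its place. By the first assertion of Theorem 1, this always keeps the state within distance $\eta$ of the origin from time $T^*$ to time $T$. For polytopes it also gives exact arrival. The proof below is an exact penalty argument, based on an elementary case of Hoffman's error bound [6] that we prove along the way.

**Proposition 1.** *Assume that $T^*\le T$ and that $\mathcal U$ is a polytope. There is $\eta_0>0$, depending only on $A,B,\mathcal U,x_0$ and $T$, such that every solution of (3) is time-optimal whenever (5) holds with $0<\eta\le\eta_0$.*

*Proof.* Let $g(u)=\sum_{t=T^*}^T\|x_u(t)\|_1$. By requiring each state coordinate to be either nonnegative or nonpositive, we cover $\mathcal U^T$ with finitely many polytopes on each of which $g$ is affine. Let $\delta>0$ be a lower bound for the nonzero values of $g$ at their vertices, and put $\eta_0=\delta/\sqrt n$.

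Suppose that a solution $u^o$ has $g(u^o)>0$. Write it as a convex combination of the vertices of one of these polytopes, and let $\lambda>0$ be the total coefficient of the vertices at which $g>0$. Then

$$\sum_{t=T^*}^T\|x_{u^o}(t)\|_2\ge \frac{g(u^o)}{\sqrt n}\ge\frac{\lambda\delta}{\sqrt n}\ge\lambda\eta .$$

Since $R$ is nondecreasing, $w(t)>2R(T^*)/\eta$ for $t\ge T^*$. Therefore

$$\sum_{t=T^*}^Tw(t)\|x_{u^o}(t)\|_2>2\lambda R(T^*). \tag{6}$$

In the convex combination, replace each vertex at which $g>0$ by $u^*$. The resulting $u'\in\mathcal U^T$ has $g(u')=0$ by convexity of $g$, and $\|u'(k)-u^o(k)\|_2\le2\lambda r$ for all $k$. By (2), passing from $u^o$ to $u'$ raises the cost before time $T^*$ by at most $2\lambda R(T^*)$. It also removes the whole left side of (6). Hence $J(u')<J(u^o)$, which is impossible. □

## 4 Examples

### 4.1 A single-input system

This example shows that the factor $2$ in (5) is optimal. For $0<\varepsilon\le1$, take $\mathcal U=[-1,1]$, $r=1$, $T=2$ and

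$$A=\begin{bmatrix}0&1\\ 1/2&-2/\varepsilon\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad x_0=\begin{bmatrix}2\varepsilon+12/\varepsilon\\3\end{bmatrix}.$$

Then

$$x(1)=\begin{bmatrix}3+u(0)\\ \varepsilon\end{bmatrix},\qquad x(2)=\begin{bmatrix}\varepsilon+u(1)\\ (u(0)-1)/2\end{bmatrix},$$

so $T^*=2$. Let $w(1)=1$ and $1<w(2)<2$. A solution of (3) has $u(1)=-\varepsilon$, and its first input minimizes

$$\sqrt{(3+u(0))^2+\varepsilon^2}+\tfrac12w(2)\,(1-u(0)).$$

On $[-1,1]$ the derivative of this function is at least $2/\sqrt{4+\varepsilon^2}-w(2)/2$, which is positive for small $\varepsilon$. The unique solution then has $u(0)=-1$, with $x(1)=[2\ \ \varepsilon]^\top$ and $x(2)=[0\ \ {-1}]^\top$. It is not time-optimal.

Here $\eta_T(x_0)=1$ and $R(2)=1$, so (5) with $\eta=\eta_T(x_0)$ reads $w(2)>2$. Since $w(2)$ can be taken arbitrarily close to $2$, Theorem 1 is false with any smaller factor.

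### 4.2 A multi-input system

This example shows that Proposition 1 does not extend to balls. Take $\mathcal U=\{u\in\mathbb{R}^2:\|u\|_2\le3\}$ and

$$A=\begin{bmatrix}3/5&0\\4/5&0\end{bmatrix},\qquad B=I_2,\qquad x_0=\begin{bmatrix}10\\0\end{bmatrix}.$$

Let $a$ be the first column of $A$, which is a unit vector. Then $x(1)=10a+u(0)\ne0$ and $x(2)=(6+u_1(0))a+u(1)$. Thus $x(2)=0$ exactly when $u(0)=[-3\ \ 0]^\top$ and $u(1)=-3a$, and so $T^*=2$.

Fix any $T\ge2$ and any positive weights. Every control with $x(2)=0$ costs at least $\sqrt{73}\,w(1)$. Now apply $u(0)=-3[\cos\theta\ \ \sin\theta]^\top$, then $u(1)=-3a$, and zero inputs afterwards. The cost is

$$w(1)\sqrt{109-36\cos\theta-48\sin\theta}+3(1-\cos\theta)\sum_{t=2}^T(3/5)^{t-2}w(t).$$

At $\theta=0$ it equals $\sqrt{73}\,w(1)$, and its derivative is $-24\,w(1)/\sqrt{73}<0$. Hence no solution of (3) is time-optimal, whatever the positive weights.

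This is consistent with Theorem 1. Weights built from any $\eta>0$ give $0<\|x_{u^o}(2)\|_2<\eta$, so the hypothesis $\eta\le\eta_T(x_0)$ is never met.

## 5 Conclusion

The main theorem of [2] follows from one two-sided estimate of the optimal cost, applied at each instant between the minimum time and the horizon. Its constant is optimal. Its hypothesis on the smallest nonzero state can be replaced by a threshold independent of the weights when the input set is a polytope, but not for every bounded convex set. A natural next question is to characterize, for curved input sets, the initial states for which some choice of weights makes the relaxation exact.

## References

[1] M. Athans and P. Falb. *Optimal Control: An Introduction to the Theory and Its Applications*. McGraw-Hill, 1966.

[2] L. Bako, D. Chen, and S. Lecoeuche. A numerical solution to the minimum-time control problem for linear discrete-time systems. arXiv:1109.3772, 2011.

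[3] A. Cohen, W. Dahmen, and R. DeVore. Compressed sensing and best $k$-term approximation. *Journal of the American Mathematical Society*, 22:211–231, 2009.

[4] C. A. Desoer and J. Wing. A minimal time discrete system. *IRE Transactions on Automatic Control*, AC-6:111–125, 1961.

[5] Z. Gao. On discrete time-optimal control: a closed-form solution. In *American Control Conference*, 2004.

[6] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

[7] S. S. Keerthi and E. G. Gilbert. Computation of minimum-time feedback control laws for discrete-time systems with state-control constraints. *IEEE Transactions on Automatic Control*, AC-32:432–435, 1987.

[8] N. Li, E. Taheri, I. Kolmanovsky, and D. Filev. Minimum-time trajectory optimization with data-based models: a linear programming approach. arXiv:2312.05724, 2023.

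[9] H. D. Sherali. Equivalent weights for lexicographic multi-objective programs: characterizations and computations. *European Journal of Operational Research*, 11:367–379, 1982.

[10] R. Verschueren, H. J. Ferreau, A. Zanarini, M. Mercangöz, and M. Diehl. A stabilizing nonlinear model predictive control scheme for time-optimal point-to-point motions. In *IEEE Conference on Decision and Control*, pages 2525–2530, 2017.
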